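\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\I}{\mathrm{I}}

\title{Limits of Exact Recovery in Multi-Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-kernel regression with generalized total-variation (gTV) regularization is known to recover a single atom from as many samples as there are kernels. We determine how far this guarantee extends for Bessel-potential (Mat\'ern) kernels. If the kernels have the same order and none is a dilate of another, then every finite expansion with distinct centers is recovered from samples whose spacing is proportional to its separation. For every other family, some two-atom expansion is missed even with complete data. We then bound the cost of recovery for Laplace kernels. We exhibit a fixed two-atom function and a planar family of $N+1$ kernels for which the best design has $3^{N+o(N)}$ points, while a grid or a random design needs $\exp(3^{N+o(N)})$ points. Both rates are attained. Finally, we give a two-atom function that is recovered from complete data but from no finite sample.
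\end{abstract}

\section{Introduction}

A regression model with several kernels describes a function as a sum of atoms, each with a weight, a center, and a kernel type. A representer theorem guarantees that the estimator returns such a sum. It does not say whether the estimator finds the right sum when the data come from one. That question is the subject of this paper.

\subsection{Multi-Kernel Regression with gTV}

Building on \cite{UFW}, Aziznejad and Unser \cite{AU} fit data $(x_m,y_m)\in\R^d\times\R$ by solving
\begin{equation}\label{Pb:Reg}
\min_{f=f_1+\dots+f_N}\Big(\sum_{m=1}^M \mathrm{E}(f(x_m),y_m)+\lambda\sum_{n=1}^N\|\mathrm{L}_nf_n\|_{\mathcal M}\Big).
\end{equation}
Here, $\|\cdot\|_{\mathcal M}$ is the total-variation norm of measures and $\mathrm{L}_n$ is an invertible convolution operator with Green's function $\rho_n$. They show that some solution is a combination of at most $M$ atoms $\rho_n(\cdot-z)$, however large $N$ is. Their examples include the Bessel potentials of any order $s>d$, composed with any invertible matrix.

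They also ask when perfect recovery holds, and they settle one case \cite[Proposition 1]{AU}. Let the kernels be symmetric with $\rho_n(0)=1$. Then, interpolation with minimal gTV recovers a single atom centered at $z$ if $z$ is a data point and the matrix $[\rho_n(x_m-z)]$ has rank $N$. For linearly independent kernels, $N$ well-placed samples are therefore enough.

\subsection{Toward the Recovery of Several Atoms}

Recovery by total-variation minimization is well understood for one band-limited kernel \cite{CFG,DG,DP}. Sampling theorems are known for a Gaussian or Ricker kernel on the line \cite{BFG} and for deconvolution in the plane \cite{MBFG}. They require a separation comparable to the width of the kernel. For positive weights on the line, this requirement can be removed \cite{SRR}.

For several kernels, the closest result is that of Li and Chi \cite{LC}. They demix two band-limited kernels whose Fourier phases are independent and random. Gaussian mixtures with unknown covariances are estimated in \cite{GDM} under a separation condition, and \cite{MFP} gives a coherence-based local analysis of least-squares unmixing. All three works control correlations between atoms. The deterministic families of \cite{AU} can be almost perfectly correlated. We know of no earlier characterization of recovery for them, nor of a lower bound on the number of samples that is superpolynomial in $N$.

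\subsection{Our Contribution}

Our main result is that the passage from one atom to two can raise the number of samples from linear to exponential in $N$. Take $e^{-|x|}$ in the plane, together with $N$ equispaced rotations of $\exp(-(4x_1^2+x_2^2)^{1/2})$. For a fixed small $\tau$, the function
\begin{equation}\label{Eq:Target}
f_0(x)=e^{-|x|}-e^{-|x-\tau e_1|}
\end{equation}
is recovered from $3^{N+o(N)}$ well-placed samples, and no design does better. For grids and random designs, the threshold is $\exp(3^{N+o(N)})$ (Theorem \ref{Thm:Example}). These rates follow from bounds that hold for all families of Laplace kernels in every dimension $d\ge2$ (Theorem \ref{Thm:Main}).

We also identify the Bessel families for which the one-atom guarantee extends at all (Theorem \ref{Thm:Dichotomy}). Either it fails for two atoms, or it extends to any number of atoms with arbitrary signs and arbitrarily close centers. The second case involves no incoherence assumption. It does require the centers to be distinct, and Theorem \ref{Thm:Shared} shows that this cannot be dropped.

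\subsection{Roadmap}

Section 2 collects two standard tools. Section 3 classifies the kernel families, with proofs in the appendices. Section 4 establishes the bounds on the number of samples, and Section 5 discusses their meaning and scope.

\section{Preliminaries}

\subsection{Expansions and Certificates}

All kernels below are even, continuous, and vanish at infinity. For a vector $w=(w_n)$ of finite signed measures, set $\|w\|=\sum_n\|w_n\|_{\mathcal M}$ and $\mathrm{T}w=\sum_n\rho_n*w_n$. An \emph{expansion} with $K$ atoms is a sum
\[
f_0=\sum_{l=1}^Ka_l\,\rho_{n_l}(\cdot-z_l),
\]
where $a_l\ne0$ and the pairs $(n_l,z_l)$ are distinct. We identify it with the corresponding vector $w^0$ of discrete measures. It is \emph{$\tau$-separated} if $|z_l-z_{l'}|\ge\tau$ for $l\ne l'$. We write $Z$ for the set of centers and $\Omega_l$ for the closed Voronoi cell of $z_l$. This cell is convex and, in the $\tau$-separated case, lies at distance at least $\tau/2$ from every other center.

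\begin{definition}
The expansion $f_0$ is \emph{recovered from} $X\subseteq\R^d$ if $w^0$ is the unique solution of
\begin{equation}\label{Pb:Int}
\min_w\|w\|\quad\text{s.t.}\quad \mathrm{T}w=f_0\ \text{ on }X.
\end{equation}
\end{definition}

Recovery from $X$ implies recovery from any superset. We use the usual dual certificates \cite{CFG,DG}.

\begin{lemma}\label{Lem:Cert}
Let $X$ be finite. For a measure $p$ on $X$, write $\eta_n=\rho_n*p$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for every $\varsigma\in\{\pm1\}^K$, some $p$ satisfies $\eta_{n_l}(z_l)=\varsigma_l$ for all $l$ and $|\eta_n(x)|<1$ for all other pairs $(n,x)$. Then, $f_0$ is recovered from $X$.
\item If $w^0$ solves \eqref{Pb:Int}, then some $p$ satisfies $\|\eta_n\|_\infty\le1$ for all $n$ and $\eta_{n_l}(z_l)=\operatorname{sign}a_l$ for all $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\sum_n\langle w_n,\eta_n\rangle=\langle p,\mathrm{T}w\rangle$ is the same for all feasible $w$. In (i), the choice $\varsigma_l=\operatorname{sign}a_l$ gives $\|w^0\|\le\|w\|$, with equality only if $w$ is carried by the pairs $(n_l,z_l)$. Its weights $a'$ then satisfy $\varsigma\cdot(a'-a)=0$ for every $\varsigma$, so that $a'=a$. For (ii), the optimal cost is a norm on the finite-dimensional space of attainable data. Take for $p$ a norming functional of $f_0|_X$.
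\end{proof}

\subsection{Dyadic Decompositions}

Fix a smooth radial $\psi\ge0$ that vanishes outside $\{1/2<|\omega|<2\}$ and satisfies $\sum_{j\in\mathbb Z}\psi(2^{-j}\omega)=1$ for $\omega\ne0$. A function $H$ has \emph{order} $\alpha$ on a set if $|\partial^\beta H(\omega)|\le C_\beta|\omega|^{\alpha-|\beta|}$ there, for all $\beta$. If this holds on the support of $\psi(2^{-j}\cdot)$, then rescaling and integration by parts show that the \emph{piece} $H_j=\mathcal F^{-1}\{H\psi(2^{-j}\cdot)\}$ obeys
\begin{equation}\label{Eq:Dyadic}
|\partial^\beta H_j(x)|\le C\,2^{j(d+\alpha+|\beta|)}(1+2^j|x|)^{-\ell}
\end{equation}
for all $\beta$ and $\ell$. The constant is a fixed multiple of the maximum of finitely many $C_{\beta'}$. In particular, a smooth function with negative order on $\{|\omega|\ge1/2\}$ is the Fourier transform of an $L_1$ function.

\section{Kernel Families That Allow Recovery}

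Let $G_s=\mathcal F^{-1}\{(1+|\omega|^2)^{-s/2}\}$. A \emph{Bessel family} consists of distinct kernels $\rho_n=G_{s_n}(A_n\cdot)/G_{s_n}(0)$, with $s_n>d$ and $A_n$ invertible. Thus,
\[
\widehat\rho_n=c_n(1+Q_n)^{-s_n/2},\qquad Q_n(\omega)=|A_n^{-T}\omega|^2,\quad c_n>0.
\]

\begin{definition}
A Bessel family is \emph{nonredundant} if all $s_n$ are equal and no two of the forms $Q_n$ are proportional.
\end{definition}

This condition decides whether recovery is possible. The proof is in Appendix A.

\begin{theorem}\label{Thm:Dichotomy}
Consider a Bessel family in dimension $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If it is nonredundant, then every expansion is recovered from $\R^d$. Moreover, there is $\kappa>0$, depending only on the family, such that every $\tau$-separated expansion with $0<\tau\le1$ is recovered from every finite $X$ that satisfies
\[
\dist(x,X)\le\kappa\tau\quad\text{whenever}\quad\dist(x,Z)\le\tau.
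\]
\item Otherwise, there is an index $n$ such that, for all sufficiently close $z\ne z'$, the expansion $\rho_n(\cdot-z)-\rho_n(\cdot-z')$ solves \eqref{Pb:Int} for no $X\subseteq\R^d$.
\end{enumerate}
\end{theorem}

The dependence on $\tau$ in (i) is optimal. A grid of $O(\tau^{-d})$ points recovers all $\tau$-separated expansions centered in the unit cube. Some of them have $\tau^{-d}$ atoms or more, while a unique solution has at most $|X|$ atoms.

\begin{remark}
The proof of (ii) also works for $d=1$. It also applies to the univariate kernels $\exp(-\gamma|x|^\alpha)$, $0<\alpha<2$, with several values of $\gamma$, which are used in the experiment of \cite{AU}. By the tail expansion of stable densities \cite{Z}, their Fourier transforms equal $c_\alpha\gamma|\omega|^{-1-\alpha}$ plus a term of order $-1-2\alpha$ at infinity. The ratio of two of them is thus $\gamma_1/\gamma_2$ plus a smooth function of negative order, which is all that the proof needs.
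\end{remark}

With the random kernels of \cite{LC}, atoms of different types may share a center. For Bessel families, finite samples need not suffice in that situation. The proof is in Appendix B.

\begin{theorem}\label{Thm:Shared}
Let $s>d\ge2$, $\rho_1=G_s/G_s(0)$, and $\rho_2=\rho_1(A\,\cdot)$. If $A$ is close enough to the identity, then $\rho_1-\rho_2$ solves \eqref{Pb:Int} for no finite $X$. Yet, it is recovered from $\R^d$ whenever $A^TA$ is not a multiple of the identity.
\end{theorem}

\section{The Number of Samples}

We now consider $N\ge2$ Laplace kernels
\[
\rho_n=e^{-\phi_n},\qquad\phi_n(x)=|A_nx|,\qquad\|A_n\|,\|A_n^{-1}\|\le B.
\]
These are the Bessel kernels of order $d+1$. The cost of recovery depends on how well the cusp of one kernel is imitated by the others. We measure this by
\[
\varepsilon_n(t)=\min_{\|b\|_{\ell_1}\le t}\ \max_{|x|=1}\Big|\phi_n(x)-\sum_{m\ne n}b_m\phi_m(x)\Big|.
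\]
Let $S(X,z)$ be the number of integers $j\ge0$ for which $X$ meets the annulus $\{2^{-j-1}<|x-z|<2^{-j+1}\}$. It counts the scales at which $X$ samples around $z$, and $S(X,z)\le2|X|$.

\begin{theorem}[Sample complexity]\label{Thm:Main}
Let $d\ge2$ and $\theta,\gamma\in(0,1)$. There are $\tau_0,C>0$, depending only on $d,B,\theta$, and $c>0$, depending also on $\gamma$, such that the following holds for finite $X$.
\begin{enumerate}[label=(\roman*)]
\item If $0<|z-z'|\le\tau_0$ and $\rho_n(\cdot-z)-\rho_n(\cdot-z')$ solves \eqref{Pb:Int}, then
\[
\big(S(X,z)+S(X,z')\big)\,\varepsilon_n(\theta)^\gamma\ge c.
\]
\item Let $f_0$ be a $\tau$-separated expansion with $K$ atoms, where $0<\tau\le1$. Let $0<\varepsilon\le1$ satisfy $\varepsilon\le\varepsilon_{n_l}(1/\theta)$ for all $l$. If $Z\subseteq X$ and
\[
\dist(x,X)\le\tau K^{-3}e^{-C/\varepsilon}\quad\text{whenever}\quad\dist(x,Z)\le\tau,
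\]
then $f_0$ is recovered from a subset of $X$ with at most $CKN/\varepsilon$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 prove (i) by constructing a cheaper interpolant. Parts 3 to 5 prove (ii) by constructing certificates. No constant depends on $N$.

\textbf{Part 1: The Cost of a Bump.} Let $\mathrm L$ have the frequency response $1/\widehat\rho_n$, so that $u=\rho_n*\mathrm Lu$ for Schwartz functions $u$. Fix an even integer $k>d+1$. Let $u$ be smooth and supported in a ball of radius $2r\le2$. We claim that
\begin{equation}\label{Eq:Bump}
\|\partial^\beta u\|_\infty\le r^{1-|\beta|}\ \text{ for }|\beta|\le k\quad\Longrightarrow\quad\|\mathrm Lu\|_{L_1}\le C.
\end{equation}
Indeed, $\|u\|_{L_1}\le Cr^{d+1}$ and $\|\Delta^{k/2}u\|_{L_1}\le Cr^{d+1-k}$. Apply \eqref{Eq:Dyadic} to $1/\widehat\rho_n$ and to $|\omega|^{-k}/\widehat\rho_n$. The piece of index $j\ge0$ contributes at most $C\min\{(2^jr)^{d+1},(2^jr)^{d+1-k}\}$, and these terms have a bounded sum. The remaining low-frequency part of $\mathrm L$ is bounded on $L_1$.

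\textbf{Part 2: A Cheaper Interpolant.} Let $\chi=\sum_{j\ge0}\psi(2^j\cdot)$, with $\chi(0)=1$. We remove the cusp of each kernel by setting
\[
F_m=\rho_m+\chi\phi_m=\big(\chi+(1-\chi)\rho_m\big)+\sum_{j\ge0}u_j,
\]
where $u_j=\psi(2^j\cdot)(e^{-\phi_m}-1+\phi_m)$. The first term lies in a bounded set of Schwartz functions. Since $|\partial^\beta u_j|\le C_\beta2^{-j(2-|\beta|)}$, \eqref{Eq:Bump} gives $\|\mathrm Lu_j\|_{L_1}\le C2^{-j}$ and $\|\nabla\mathrm Lu_j\|_{L_1}\le C$. Hence, $F_m=\rho_n*g_m$ with $g_m\in L_1$. For $t=|z-z'|\le1$, we obtain
\[
\|g_m(\cdot-z)-g_m(\cdot-z')\|_{L_1}\le Ct+C\sum_{j\ge0}\min(2^{-j},t)\le C\sqrt t.
\]

Let $b$ attain $\varepsilon_n(\theta)$, and set $\Phi=\phi_n-\sum_{m\ne n}b_m\phi_m$. We have $\|\psi\Phi\|_\infty\le2\varepsilon_n(\theta)$, and every derivative of $\psi\Phi$ is bounded in terms of $d$ and $B$. The Landau--Kolmogorov inequality $\|u\|_{C^k}\le C\|u\|_\infty^{1-k/\ell}\|u\|_{C^\ell}^{k/\ell}$, with $\ell$ large, gives $\|\psi\Phi\|_{C^k}\le C_\gamma\varepsilon_n(\theta)^\gamma$. By \eqref{Eq:Bump}, the functions
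\[
P_j=\psi(2^j\cdot)\Phi=2^{-j}(\psi\Phi)(2^j\cdot)
\]
satisfy $\|\mathrm LP_j\|_{L_1}\le C_\gamma\varepsilon_n(\theta)^\gamma$ for all $j\ge0$. With $g=g_n-\sum_{m\ne n}b_mg_m$, we have the pointwise identity
\begin{equation}\label{Eq:Identity}
\rho_n=\sum_{m\ne n}b_m\rho_m+\rho_n*g-\sum_{j\ge0}P_j.
\end{equation}

At most $S(X,z)$ of the functions $P_j(\cdot-z)$ are nonzero somewhere on $X$. The others can be deleted without changing the data. We translate \eqref{Eq:Identity} by $z$ and by $z'$, delete these terms, and subtract. The result is feasible for \eqref{Pb:Int} and costs at most
\[
2\theta+C\sqrt t+C_\gamma\varepsilon_n(\theta)^\gamma\big(S(X,z)+S(X,z')\big).
\]
By optimality, this is at least $2$. Choosing $\tau_0\le1$ with $C\sqrt{\tau_0}\le1-\theta$ proves (i).

\textbf{Part 3: A Block That Selects One Kernel.} Fix $l$ and write $n=n_l$. By the minimax theorem,
\[
\varepsilon_n(1/\theta)=\max_{\|\nu\|_{\mathcal M}\le1}\Big(\langle\nu,\phi_n\rangle-\theta^{-1}\max_{m\ne n}|\langle\nu,\phi_m\rangle|\Big),
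\]
where $\nu$ ranges over measures on the unit sphere. After rescaling, we get $\nu$ with
\[
\langle\nu,\phi_n\rangle=1,\qquad|\langle\nu,\phi_m\rangle|\le\theta\ \ (m\ne n),\qquad\|\nu\|_{\mathcal M}\le1/\varepsilon.
\]
By Carath\'eodory's theorem, we may assume that $\nu$ has at most $N+1$ atoms.

Let $D_y=\delta_0-\frac12(\delta_y+\delta_{-y})$. Each $\rho_m$ is $B$-Lipschitz and satisfies $|\nabla^2\rho_m(x)|\le C/|x|$. Thus, $\rho_m*D_y$ is $2B$-Lipschitz and bounded by $B|y|$, and
\begin{equation}\label{Eq:Second}
\begin{gathered}
(\rho_m*D_y)(0)=\phi_m(y)+O(|y|^2),\qquad|(\rho_m*D_y)(x)|\le C|y|^2/|x|,\\
|\nabla(\rho_m*D_y)(x)|\le C|y|/|x|\quad\text{for }|x|\ge2|y|.
\end{gathered}
\end{equation}
Let $\zeta\in(0,1/4)$ be a small constant, to be fixed last. Until then, no constant depends on it. Set
\[
J=\Big\lceil\frac1{\zeta\varepsilon}\Big\rceil,\qquad r_j=\frac{2^{-j}\tau}{4K},\qquad h=\frac{\zeta\varepsilon r_J}{K},
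\]
and define
\[
p_l=\frac1J\sum_{j=1}^J\frac1{r_j}\int D_{r_jy}\,\mathrm d\nu(y),\qquad U^l_m=\rho_m*p_l.
\]
If $|x|\le r_j$, the $j$th term of the average $U_m^l(x)$ is within $C(|x|/r_j+r_j)/\varepsilon$ of $\langle\nu,\phi_m\rangle$. If $|x|>r_j$, its modulus is at most $Cr_j/(\varepsilon|x|)$. These errors form geometric series with sum at most $C/\varepsilon$. Therefore,
\begin{equation}\label{Eq:Ramp}
U^l_m(x)=\langle\nu,\phi_m\rangle\,\frac{\#\{j\le J:|x|\le r_j\}}{J}+O(\zeta),
\end{equation}
where the fraction lies in $[0,1]$ and equals $1$ at the origin. Moreover, $U_m^l$ has Lipschitz constant at most $C/(\varepsilon r_J)=C\zeta/(Kh)$, and $|U_m^l(x)|\le C\zeta/K$ for $|x|\ge\tau/2$.

\textbf{Part 4: A Cusp That Fixes the Maximum.} Let $V_m=h^{-1}\rho_m*D_{he_1}$, so that $|V_m|\le B$. By \eqref{Eq:Second}, on $\{|x|\ge\tau/2\}$ we have $|V_m|\le C\zeta/K$ and $|\nabla V_m|\le C/\tau\le C\zeta/(Kh)$.

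The function $\rho_m+\phi_m$ has a Lipschitz gradient. Hence, $V_m(hx)$ equals
\[
v(x)=\tfrac12\big(\phi_m(x-e_1)+\phi_m(x+e_1)\big)-\phi_m(x)
\]
up to an error whose size and Lipschitz constant are $O(h)$. Convexity and the parallelogram law give $0\le v(x)\le(\phi_m(x)^2+\phi_m(e_1)^2)^{1/2}-\phi_m(x)$. Since $v(0)=\phi_m(e_1)$, we get $v(0)-v(x)\ge\frac12\min\{\phi_m(x),\phi_m(e_1)\}$. For small $\zeta$, this yields
\begin{equation}\label{Eq:Cusp}
V_m\ge-C\zeta,\qquad V_m(0)-V_m(x)\ge\frac1{4B}\min(|x|/h,1).
\end{equation}

\textbf{Part 5: The Certificate.} Let $\mu=(1-\theta)/(4B)$. Translate $p_l+\mu h^{-1}D_{he_1}$ by $z_l$. This measure has norm at most $C/h$. Its atoms other than $z_l$ lie within $\tau$ of $z_l$ and at distance at least $h$ from $Z$. Move each of them by at most $\zeta h/K$ to a point of $X$, and call the result $\tilde p_l$. The hypothesis on $X$ allows this, because $\zeta h/K=\zeta^2\varepsilon2^{-J}\tau/(4K^3)$ and the constant in (ii) is chosen after $\zeta$. Then,
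\[
\rho_m*\tilde p_l=(U_m^l+\mu V_m)(\cdot-z_l)+E_m^l.
\]
The bounds on $\nabla\rho_m$ and $\nabla^2\rho_m$ give $|E_m^l|\le C\zeta/K$ everywhere and $|\nabla E_m^l|\le C\zeta/(Kh)$ within $h/4$ of $Z$.

Given signs $\varsigma$, we look for $p=\sum_l\xi_l\tilde p_l$ with $\eta_{n_l}(z_l)=\varsigma_l$. This linear system has diagonal entries in $[1-C\zeta,2]$ and absolute off-diagonal row sums at most $C\zeta$. For small $\zeta$, it has a solution with $1/3\le\varsigma_l\xi_l\le1+C\zeta$.

Let $x\in\Omega_l$. The other blocks and the errors $E$ contribute $O(\zeta)$ in total. By \eqref{Eq:Ramp} and \eqref{Eq:Cusp},
\[
|\eta_m(x)|\le\theta+\tfrac14(1-\theta)+C\zeta\quad(m\ne n_l),\qquad\varsigma_l\eta_{n_l}(x)\ge-C\zeta.
\]
Write $\varsigma_l\eta_{n_l}=|\xi_l|\mu V_{n_l}(\cdot-z_l)+W$. By \eqref{Eq:Ramp}, $W(x)-W(z_l)\le C\zeta$. Within $h/4$ of $z_l$, the function $W$ has Lipschitz constant at most $C\zeta/h$. Together with \eqref{Eq:Cusp}, these two bounds give
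\[
\varsigma_l\eta_{n_l}(x)\le1-\Big(\frac{\mu}{12B}-C\zeta\Big)\min(|x-z_l|/h,1).
\]
For small $\zeta$, Lemma \ref{Lem:Cert}(i) applies. The points used do not depend on $\varsigma$, and there are at most $K(2(N+1)J+3)$ of them.
\end{proof}

We now apply Theorem \ref{Thm:Main} to a family for which $\varepsilon_n$ can be estimated from both sides. Let $R_t$ be the planar rotation by the angle $t$, and consider the $N+1$ Laplace kernels given by
\begin{equation}\label{Eq:Family}
A_0=\mathrm{Id},\qquad A_n=\operatorname{diag}(2,1)\,R_{\pi n/N},\quad n=1,\dots,N.
\end{equation}

\begin{theorem}\label{Thm:Example}
There is $\tau>0$, independent of $N$, such that the following holds for the family \eqref{Eq:Family} and the two-atom function \eqref{Eq:Target} as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The smallest set from which $f_0$ is recovered has $3^{N+o(N)}$ points.
\item The coarsest grid $2^{-i}\mathbb Z^2\cap[-1,1]^2$ from which $f_0$ is recovered has $\exp(3^{N+o(N)})$ points.
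\item Let $X$ consist of the two centers and $M$ independent uniform points of $[-1,1]^2$. The least $M$ for which $f_0$ is recovered with probability at least $1/2$ is $\exp(3^{N+o(N)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
At the point $(\cos t,\sin t)$, we have $\phi_0=1$ and $\phi_n=\varphi(t+\pi n/N)$, where
\[
\varphi(t)=\tfrac32\big|1+\tfrac13e^{2\mathrm it}\big|=\sum_{k\in\mathbb Z}\varphi_ke^{2\mathrm ikt}.
\]
Multiplying the binomial series of $(1+\frac13e^{\pm2\mathrm it})^{1/2}$ gives, for $k\ge0$,
\[
\varphi_{\pm k}=\frac32\sum_{j\ge0}\binom{1/2}{j}\binom{1/2}{j+k}3^{-2j-k}.
\]
Thus, $\varphi_0\ge3/2$. The moduli of the binomial coefficients decrease, so the terms with $j\ge1$ add up to at most one eighth of the first term in modulus. Hence, $|\varphi_k|\asymp k^{-3/2}3^{-k}$ for $k\ge1$.

The average of $\phi_1,\dots,\phi_N$ retains only the indices $k$ divisible by $N$. The choice $b_n=1/(N\varphi_0)$ therefore shows that $\varepsilon_0(2/3)\le C3^{-N}$. Conversely, if $b$ has sum $\bar b$, then $1-\sum_nb_n\phi_n$ has the Fourier coefficients $1-\bar b\varphi_0$ and $-\bar b\varphi_N$. One of them has modulus at least $c|\varphi_N|$, so that $\varepsilon_0(3/2)\ge cN^{-3/2}3^{-N}$.

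Apply Theorem \ref{Thm:Main} with $B=2$ and $\theta=2/3$, and fix $\tau=2^{-i_0}\le\min(\tau_0,1/2)$. Recovery holds once $X$ contains the centers and comes within $\exp(-CN^{3/2}3^N)$ of every point of the square. A subset of $CN^{5/2}3^N$ points then suffices. This gives the three upper bounds, the last one by a union bound over small squares.

For the lower bounds, fix $\gamma<1$. Recovery requires $S(X,z)\ge c_\gamma3^{\gamma N}$ at one of the centers. For (i), we use $S(X,z)\le2|X|$. For (ii), the grid satisfies $S(X,z)\le\max(i,i_0)+1$. For (iii) and large $N$, a random point must fall within $4\cdot2^{-c_\gamma3^{\gamma N}}$ of a center, which has probability at most $CM4^{-c_\gamma3^{\gamma N}}$. Letting $\gamma\to1$ completes the proof.
\end{proof}

\section{Discussion and Illustration}

\subsection{The Regularized Problem}

The lower bounds constrain \eqref{Pb:Reg} for every loss, every $\lambda>0$, and all values $y_m$. Suppose that $0<|z-z'|\le\tau_0$ and that $X$ violates the inequality of Theorem \ref{Thm:Main}(i). Then, no solution of \eqref{Pb:Reg} contains $\rho_n(\cdot-z)$ and $\rho_n(\cdot-z')$ with opposite signs. Otherwise, we could replace a small multiple of their difference by the cheaper interpolant, which keeps the fitted values and lowers the penalty.

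\subsection{Identifiability Is Not the Obstacle}

For every $N$, almost every set of seven points determines the function \eqref{Eq:Target} among all expansions with at most two atoms from \eqref{Eq:Family}. This is a dimension count in the spirit of \cite{So}. Such expansions form finitely many six-parameter families, definable in the o-minimal structure $\R_{\exp}$ \cite{DM}. If $f\ne f_0$, then $f-f_0$ is analytic off a finite set, so its zero set has dimension at most one. The $7$-tuples on which some $f\ne f_0$ agrees with $f_0$ thus form a set of dimension at most $6+7<14$. The cost in Theorem \ref{Thm:Example} is therefore due to gTV minimization.

\subsection{An Example with Two Kernels}

No bound in terms of $N$ alone is possible, even for nonredundant families. Take $\phi_1(x)=|x|$ and $\phi_2(x)=2(x_1^2+(1+t)x_2^2)^{1/2}$ in the plane. Comparing the two coordinate directions shows that $\varepsilon_1(1/2)\asymp\varepsilon_1(2)\asymp t$ as $t\to0^+$. By Theorem \ref{Thm:Main}, the best design for \eqref{Eq:Target}, with a fixed small $\tau$, has $t^{-1+o(1)}$ points.

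\section{Conclusion}

For Bessel families, the one-atom guarantee of \cite{AU} extends to all expansions with distinct centers exactly when the family is nonredundant. Even then, two atoms can require a number of samples that is exponential in $N$, and doubly exponential for grids and random designs. These results concern the identification of the expansion and do not bound the prediction error. We have proved matching sample counts only for Laplace kernels. Their analogues for other orders, and the classification of multivariate super-exponential families, remain open.

\appendix
\section{Proof of Theorem \ref{Thm:Dichotomy}}

\begin{proof}[Proof of (ii)]
After relabeling, either $s_1>s_2$, or $\rho_2=\rho_1(\gamma\,\cdot)$ with $\gamma>1$. Set $b=0$ in the first case and $b=\gamma^{d-s_1}<1$ in the second. In both cases, $\widehat\rho_1/\widehat\rho_2-b$ is smooth and has negative order on $\{|\omega|\ge1/2\}$. Hence, $\rho_1=\rho_2*(b\delta_0+g)$ with $g\in L_1$. The function $\rho_1(\cdot-z)-\rho_1(\cdot-z')$ thus has a representation of cost at most $2b+\|g(\cdot-z)-g(\cdot-z')\|_{L_1}$. This is less than $2$ when $|z-z'|$ is small.
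\end{proof}

The proof of (i) draws on several known ideas. Part 1 is a variant of Wiener's lemma on the atoms of a measure. The logarithmic growth in Part 2 is the phenomenon behind the non-inequality of de Leeuw and Mirkil \cite{LM}. Part 3 replaces translates by local polynomial reproduction, as in \cite{DR}. Part 4 prescribes values and gradients, as in \cite{BFG,CFG}.

\begin{proof}[Proof of (i)]
Let $s>d\ge2$ be the common order. For $0\le r\le1$, let $\I_n^r$ have the frequency response $c_n(r^2+Q_n)^{-s/2}$. For $r>0$, it is the convolution with $r^{d-s}\rho_n(r\,\cdot)$. These responses have order $-s$ on $\R^d\setminus\{0\}$, uniformly in $r$. Constants now depend on the family.

\textbf{Part 1: Complete Data.} The functions $\sigma_n=c_nQ_n^{-s/2}$ are linearly independent. Indeed, for generic $u,v\in\R^d$, the positive quadratics $t\mapsto Q_n(u+tv)$ are pairwise nonproportional. Their roots $t_n$ in the upper half-plane are thus distinct. Continue a linear relation analytically along a path to $t_n$ that avoids the other roots. Only the $n$th term can blow up, so its coefficient is zero.

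The Gram matrix $[\int\psi\sigma_m\sigma_n]$ is therefore invertible. For a given $n$, we can choose $\widehat q$ in the span of the $\psi\sigma_m$ so that the Schwartz functions $v_m=\I_m^0q$ satisfy
\begin{equation}\label{Eq:Select}
v_n(0)=1,\qquad v_m(0)=0\quad(m\ne n).
\end{equation}
Suppose that $\mathrm Tw=0$. Testing against $r^{-s}q((\cdot-z)/r)$ gives
\[
\sum_m\big\langle w_m,(\I_m^rq)((\cdot-z)/r)\big\rangle=0.
\]
As $r\to0$, $\I_m^rq\to v_m$ uniformly, and dominated convergence yields $w_n(\{z\})=0$. Since $n$ and $z$ are arbitrary, $w$ has no atoms. Hence, $\|w^0+w\|=\|w^0\|+\|w\|$, which proves recovery from $\R^d$.

\textbf{Part 2: Peak Functions.} Fix an even integer $k>s$, and let $\mathcal Q=(-\Delta)^{k/2}C_c^\infty(\R^d)$. For each $n$, we construct $q_n\in\mathcal Q$ with
\begin{equation}\label{Eq:Peak}
\begin{gathered}
\I_n^0q_n(0)=1,\qquad|\I_n^0q_n(x)|\le1-c\min(|x|^2,1),\\
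\|\I_m^0q_n\|_\infty\le1/2\quad(m\ne n).
\end{gathered}
\end{equation}
With $q$ as in \eqref{Eq:Select}, let $\tilde q=\sum_{j=1}^J2^{js}q(2^j\cdot)$, so that $\I_m^0\tilde q=\sum_jv_m(2^j\cdot)$. For $m=n$, this equals $J$ at the origin. For $m\ne n$, it is bounded independently of $J$, because $|v_m(x)|\le C\min(|x|,1/|x|)$. For large $J$, we thus have $\|\I_n^0\tilde q\|_\infty>4\|\I_m^0\tilde q\|_\infty$ for all $m\ne n$.

The function $\tilde q$ equals $(-\Delta)^{k/2}\varphi$ for some Schwartz function $\varphi$. Since $k>s$, the maps $\I_m^0(-\Delta)^{k/2}$ are continuous from the Schwartz space to $C_0(\R^d)$. By density, we may take $\tilde q\in\mathcal Q$. After a translation and a scaling, $\I_n^0\tilde q(0)=\|\I_n^0\tilde q\|_\infty=1$.

Next, let $q_+=(-\Delta)^{k/2}(\varphi_+*\varphi_+)$, where $\varphi_+\in C_c^\infty$ is real, even, and nonzero. The function $u=\I_n^0q_+$ has a nonnegative, rapidly decaying Fourier transform. Hence, $|u(x)|<u(0)$ for $x\ne0$, its Hessian at the origin is negative definite, and it vanishes at infinity. This gives $|u(x)|\le u(0)-c\min(|x|^2,1)$. For small $t>0$, the function $q_n=(\tilde q+tq_+)/(1+tu(0))$ satisfies \eqref{Eq:Peak}.

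The Hessian of $\I_n^0q_n$ at the origin is invertible. For $\xi\in\R^{1+d}$, there is thus a unique combination $q_{n,\xi}$ of $q_n,\partial_1q_n,\dots,\partial_dq_n$ such that $\I_n^0q_{n,\xi}$ has value and gradient $\xi$ at the origin. In particular, $q_{n,(1,0)}=q_n$. All these functions lie in $\mathcal Q$ and are supported in a ball $\{|x|\le R_0\}$ with $R_0\ge1$. By dominated convergence in frequency, $\I_m^rq_{n,\xi}\to\I_m^0q_{n,\xi}$ in $C^2$ norm as $r\to0$. Summing \eqref{Eq:Dyadic} over $j$, with $\alpha=k-s$, gives
\begin{equation}\label{Eq:Tail}
|\partial^\beta\I_m^rq_{n,\xi}(x)|\le C|\xi|\,|x|^{s-d-k}\qquad(|x|\ge2R_0,\ |\beta|\le2).
\end{equation}

\textbf{Part 3: Passage to Samples.} Let $R\ge4R_0$, $r=\tau/R$, and $h=\kappa R$. We will take $R$ large and then $h$ small. Dilate space by $1/r$. The centers become $R$-separated, and every point within $R$ of $Z$ is within $h$ of $X$. Up to a common factor, the convolution with $\rho_m$ becomes $\I_m^r$.

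Discard the samples at distance less than $h$ from $Z$. Every point within $3R/4$ of $Z$ is still within $3h$ of $X$. Fix a unisolvent set for the polynomials of degree less than $k$. Its Lagrange weights at the origin stay bounded under small perturbations of the nodes. Scale it by a large multiple of $h$, translate it by $y$, and move the nodes to their nearest samples. For each $y$ within $R/2$ of $Z$, this gives a measure $\pi_y$ on $X$, measurable in $y$, such that
\[
\operatorname{supp}\pi_y\subseteq\{|x-y|\le Ch\},\quad\|\pi_y\|_{\mathcal M}\le C,\quad\langle\pi_y,P\rangle=P(y)\ \text{ if }\deg P<k.
\]
For a function $q$ supported within $R/2$ of $Z$, set $q^X=\int\pi_y\,q(y)\,\mathrm dy$. If $\|q\|_\infty\le1$, we claim that $e=\I_m^r(q-q^X)$ satisfies
\begin{equation}\label{Eq:Disc}
\|e\|_\infty\le Ch^s,\qquad|\partial^\beta e(x)|\le Ch^{s-|\beta|}\quad(\dist(x,Z)\le h/2,\ |\beta|\le2).
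\end{equation}

Let $H_j$ be the dyadic pieces of the response of $\I_m^r$. If $2^jh\le1$, Taylor's formula and \eqref{Eq:Dyadic} give $|\partial^\beta H_j*(q-q^X)|\le Ch^k2^{j(k-s+|\beta|)}$. If $2^jh>1$, we bound the two terms separately. First, $|\partial^\beta H_j*q|\le C2^{j(|\beta|-s)}$. Second, $q^X$ has variation at most $Ch^d$ on each ball of radius $h$, so that
\[
|\partial^\beta H_j*q^X(x)|\le Ch^d\,2^{j(d-s+|\beta|)}\big(1+2^j\dist(x,X)\big)^{-2}.
\]
We have $\dist(x,X)\ge h/2$ when $\dist(x,Z)\le h/2$. Since $k>s>d\ge2$, summation over $j$ proves \eqref{Eq:Disc}.

\textbf{Part 4: The Certificate.} Let $[e]_l$ be the least $b$ such that $|\nabla e(z_l)|\le b$ and, for all $x\in\Omega_l$,
\[
|e(x)|\le b,\qquad|e(x)-e(z_l)-\nabla e(z_l)\cdot(x-z_l)|\le b|x-z_l|^2.
\]
This norm is dominated by the $C^2$ norm on $\Omega_l$, and \eqref{Eq:Disc} implies $[e]_l\le Ch^{s-2}$. For $\xi_1,\dots,\xi_K\in\R^{1+d}$, set $q=\sum_lq_{n_l,\xi_l}(\cdot-z_l)$ and $\eta_m=\I_m^rq^X$. Then,
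\begin{equation}\label{Eq:Close}
\big[\eta_m-\I_m^0q_{n_l,\xi_l}(\cdot-z_l)\big]_l\le\zeta\max_{l'}|\xi_{l'}|,
\end{equation}
where $\zeta=o_{R\to\infty}(1)+CR^{s-d-k}+Ch^{s-2}$. The first term accounts for the replacement of $r\le1/R$ by $0$. The second comes from summing \eqref{Eq:Tail} over the other centers, which are $R$-separated, and uses $k>s$. The third comes from Part 3. We fix $R$ and then $\kappa$ to make $\zeta$ small, independently of $K$ and $\tau$.

By \eqref{Eq:Close}, the linear map $(\xi_l)_l\mapsto(\eta_{n_l}(z_l),\nabla\eta_{n_l}(z_l))_l$ is within $C\zeta$ of the identity in the maximum norm. Given signs $\varsigma$, it therefore takes the value $((\varsigma_l,0))_l$ for some $\xi_l=(\varsigma_l,0)+O(\zeta)$. On $\Omega_l$, we then have
\[
\eta_m=\varsigma_l\,\I_m^0q_{n_l}(\cdot-z_l)+e_m,\qquad[e_m]_l\le C\zeta.
\]
For $m=n_l$, the value and gradient of $e_m$ vanish at $z_l$, so that $|e_m(x)|\le C\zeta\min(|x-z_l|^2,1)$. For small $\zeta$, \eqref{Eq:Peak} shows that the hypothesis of Lemma \ref{Lem:Cert}(i) holds.
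\end{proof}

\section{Proof of Theorem \ref{Thm:Shared}}

\begin{proof}
Recovery from $\R^d$ follows from Theorem \ref{Thm:Dichotomy}(i). Suppose that $\rho_1-\rho_2$ solves \eqref{Pb:Int} for a finite $X$. Lemma \ref{Lem:Cert}(ii) gives $\eta_n=\rho_n*p$ with $|\eta_n|\le1$, $\eta_1(0)=1$, and $\eta_2(0)=-1$.

Fix $0<\alpha<\min(1,s-d)$. Then, $|\omega|^\alpha\widehat\eta_n$ is integrable, and Fubini's theorem gives
\[
\Lambda_n:=\frac1{(2\pi)^d}\int|\omega|^\alpha\widehat\eta_n(\omega)\,\mathrm d\omega=c\int\frac{\eta_n(0)-\eta_n(x)}{|x|^{d+\alpha}}\,\mathrm dx
\]
with $c>0$. The last integrand is nonnegative for $n=1$ and nonpositive for $n=2$. Since $\eta_n$ vanishes at infinity, $\Lambda_2<0<\Lambda_1$.

The function $H=|\omega|^\alpha(\widehat\rho_2/\widehat\rho_1-1)$ has order $\alpha$ on $\R^d\setminus\{0\}$, with constants $O(\|A-\mathrm{Id}\|)$. Its pieces $H_j$ are even and have integral zero. By \eqref{Eq:Dyadic}, $\sum_j|H_j(x)|\le C\|A-\mathrm{Id}\|\,|x|^{-d-\alpha}$. Since $|\omega|^\alpha(\widehat\eta_2-\widehat\eta_1)=H\widehat\eta_1$, we obtain
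\[
\Lambda_1<|\Lambda_2-\Lambda_1|=\Big|\sum_j\int H_j(x)\big(\eta_1(x)-\eta_1(0)\big)\,\mathrm dx\Big|\le C\|A-\mathrm{Id}\|\,\Lambda_1.
\]
The constant depends only on $d$ and $s$. This is a contradiction when $A$ is close to the identity.
\end{proof}

\end{document}
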